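# A Long Tabu List and a Variable Threshold Let Probabilistic Tabu Search Minimize Submodular Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Probabilistic Tabu Search algorithm of Kochetov and Goncharov is studied with one change: the threshold of the randomized neighborhood may vary from step to step. The number $n$ of boolean variables is even, and the neighborhood has $m=n(n+1)/2$ points. We give a simple rule which computes the threshold from the current point and the point visited $l$ steps earlier, where $l$ is the length of the tabu list. Started at zero with suitable parameters, including a polynomial length $l\gg m$, the algorithm minimizes any integer submodular function of range $M$ in a number of steps polynomial in $n$ and $M$. It succeeds with probability at least $3/4$ and certifies optimality by a dual bound.

Both the long list and the variable threshold are necessary. On some submodular facility location instances, the search from zero takes exponential time for every constant threshold and every $l$. On others it takes time $2^{\Omega(\sqrt{m-l})}$ for $l<m$, however the threshold is managed. For $l>m$, managing the threshold suffices to simulate any black-box algorithm with overhead polynomial in $n$ and $l$.

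## 1. Introduction

The general theory of Tabu Search [7] consists mainly of convergence theorems. Faigle and Kern [6] treat a probabilistic version by the methods of Simulated Annealing. Glover and Hanafi [8] prove finite convergence for versions which remember the visited solutions. Kochetov and Goncharov [12] introduce the Probabilistic Tabu Search (PTS) algorithm, in which each unforbidden neighbor is examined with a probability $p$, called the threshold. They show that it eventually finds an optimum for every length of the tabu list. These theorems give no polynomial bound on the time. The more detailed run-time models are empirical, and they favor short lists [17]. The paper [12] ends by asking how the threshold should be managed to make an optimum more likely within a given number of steps.

We study this question through an unusual feature of PTS. The algorithm may stay at its current point, so its tabu list may be longer than the whole neighborhood. Every move is then repeated almost periodically, and the position of a move in the list accumulates all its past delays. We show that a slight variation of the threshold turns these positions into the dual variables of a subgradient method. As a result, PTS started at zero minimizes every submodular function in pseudo-polynomial time. This class includes the minimum $s$–$t$ cut problem, on which standard single-objective evolutionary algorithms fail [15]. We know of no earlier guarantee of this kind for a tabu search. We also determine, to within about $\log^2 n$, the length of the list at which managing the threshold becomes as powerful as an arbitrary black-box algorithm.

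Subgradient methods for the Lovász extension [5, 13] are well known, and they are much faster than our bound [2]. The closest method is SuperGreedy++ [3], which orders the variables with the help of explicitly stored sums of marginal values. Harb, Yassin and Chekuri [10] show that it minimizes submodular functions. Our contribution is to prove that the tabu list performs such a computation by itself. The potential used in Section 3 comes from dual averaging [14], and the comparison with the objective value $l$ steps earlier occurs in Late Acceptance Hill-Climbing [1]. The lower bounds use trap functions [4] and drift analysis [9]. Our aim is similar to that of Wegener [18], who separated variable from constant temperature on the spanning tree problem.

## 2. Probabilistic Tabu Search with Variable Threshold

We minimize a function $F$ on $B^n=\{0,1\}^n$ and denote the minimum by $F_{opt}$. Points are identified with subsets of $\{1,\dots,n\}$. Throughout the paper $n$ is even, which can be arranged by adding a dummy variable.

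A *move* is a set $e$ of one coordinate (a *flip*) or two coordinates (a *pair*). It takes $x$ to $x\oplus e$, where $\oplus$ is addition modulo 2. There are $m=n(n+1)/2\ge3$ moves. At step $t$ the tabu list records the steps $t-l,\dots,t-1$, including those at which no move was made. The moves made at these steps are forbidden. The other moves are *admissible* and form the set $U_t$.

**PTS algorithm**

1. Choose $x_0$, take the empty tabu list, and put $F^*:=F(x_0)$.
2. For $t=0,1,2,\dots$ do

   2.1. Choose a threshold $p_t\in[0,1]$.

   2.2. Include each move of $U_t$ in a sample independently with probability $p_t$.

   2.3. If the sample is empty, put $x_{t+1}:=x_t$ (an *idle* step). Otherwise put $x_{t+1}:=x_t\oplus e$, where $e$ minimizes $F(x_t\oplus e)$ over the sample.

   2.4. Put $F^*:=\min\{F^*,F(x_{t+1})\}$ and update the tabu list.

Ties are broken by any fixed rule, deterministic or random, which depends only on the current point and the tied moves. A *control* is a rule, possibly randomized, which chooses $p_t$ from the past of the search. The constant control gives the algorithm of [12].

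Put $x_t=x_0$ for $t<0$. Each coordinate belongs to exactly $n$ moves, so the sum of all moves is zero. The moves in the tabu list are distinct. Hence

$$x_{t-l}=x_t\oplus\bigoplus_{e\in U_t}e. \tag{1}$$

Let $M>0$ be an upper bound on the *range* $\max F-\min F$, and let $d$ be the Hamming distance. Our control has two small parameters $p$ and $\gamma$:

$$p_t=\frac{p}{1+\gamma\delta_t},\qquad 
\delta_t=\frac{F(x_{t-l})-F(x_t)}{M}+\begin{cases}3,& d(x_t,x_{t-l})\text{ even},\\ 0,& d(x_t,x_{t-l})\text{ odd}.\end{cases} \tag{2}$$

The first term raises the threshold when the search is doing worse than $l$ steps ago. The second term will make the pairs lag behind the flips. The rule needs no additional evaluations of $F$. Since $-1\le\delta_t\le4$, the threshold differs from the constant $p$ only by a factor $1+O(\gamma)$.

## 3. Submodular Functions

The function $F$ is *submodular* if
$$F(x\cup\{i\})-F(x)\ge F(y\cup\{i\})-F(y)\quad\text{whenever } x\subseteq y,\ i\notin y .$$

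We first describe a lower bound which can be read from the trajectory. Divide the run into *sweeps* of $l$ consecutive steps. A move $e$ is made at most once in a sweep. If it is made in sweep $k$, let $g_k(e)\in[-1,1]$ be the resulting change of $F$ divided by $M$. We write $g_k(i)$ for $g_k(\{i\})$.

A sweep is *regular* if it starts at $0$ and its first $n$ moves are the $n$ flips. Let $\bar g(i)$ be the average of $g_k(i)$ over the regular sweeps, or $-1$ if there are none. Put

$$F_{low}=F(0)+M\sum_{i=1}^n\min\{0,\bar g(i)\}.$$

Let $F$ be submodular and let sweep $k$ be regular. Build a set $x$ by adding its elements in the order of this sweep. The element $i$ increases $F$ by at least $Mg_k(i)$, so $F(x)\ge F(0)+M\sum_{i\in x}g_k(i)$. Averaging over the regular sweeps gives

$$F(0)-nM\le F_{low}\le F_{opt}\le F^*. \tag{3}$$

These inequalities are trivial if there is no regular sweep. The quantity $F_{low}$ is the dual bound of Edmonds [5].

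**Theorem 1.** *Let $n$ be even and let $F$ be a submodular function of range at most $M$. Suppose that $K$ and $l$ are integers and*

$$0<\gamma\le\frac1{600m},\qquad 0<p\le\gamma^2,\qquad K\ge\gamma^{-4},\qquad l\ge \frac{2K}{p}.$$

*Run PTS with the control (2) from $x_0=0$ for $Kl$ steps. Then $F_{low}\le F_{opt}\le F^*$ and*

$$\mathbf E\,(F^*-F_{low})\le400\,nm\gamma M .$$

**Proof.** Put $G=(F^*-F_{low})/M$. By (3) and $F^*\le F(0)$ we have $0\le G\le n$. We shall often use the inequalities $m\gamma\le1/600$ and $\sqrt K\le\gamma^2K$. For a random variable $R$ we write $\|R\|=(\mathbf ER^2)^{1/2}$.

*Stage 1. An auxiliary process.* We first allow each sweep as many steps as it needs. Sweep $k=1,\dots,K$ starts at the point $0$ and has its own clock $u=0,1,2,\dots$. Put $\theta_0(e)=0$. The move $e$ is admissible from the time $u=\theta_{k-1}(e)$ until it is made. If it is made at time $u$, we put $\theta_k(e)=u+1$.

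The steps are those of PTS. The threshold is given by (2), with $x_{t-l}$ replaced by the right-hand side of (1). The sweep ends when every move has been made, and the current point is then $0$ again.

In the real algorithm, a move made at step $(k-1)l+u$ becomes admissible at step $kl+u+1$. Hence the two processes can be coupled so that they make the same moves in each of the $K$ sweeps, provided that

$$\theta_K(e)\le l\quad\text{for all } e. \tag{4}$$

Stages 2–5 concern the auxiliary process. We write $\mathbf E_{k-1}$ for the expectation conditional on the first $k-1$ sweeps.

*Stage 2. Waiting times.* Consider a step at which $e$ is admissible, and let $\pi$ be the conditional probability that $e$ is made at this step. The move is made only if it is sampled, and it is certainly made if it is the only sampled move. Since $p_t\le2p$,
$$p_t\ge\pi\ge p_t(1-p_t)^{m-1}\ge p_t(1-2mp)\ge p_t(1-\gamma/2).$$
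Consequently,
$$1-\gamma\le p/\pi\le\frac{1+4\gamma}{1-\gamma/2}\le1+5\gamma .$$

Now condition on the past up to any stopping time at which $e$ is admissible. Let $\tau$ be the number of steps from this time up to and including the step at which $e$ is made. Let $\pi_1,\dots,\pi_\tau$ be the values of $\pi$ at these steps. Then

$$\mathbf E\,\frac p{\pi_\tau}=\sum_{u\ge1}\mathbf E\Big[\mathbf 1_{\{\tau\ge u\}}\,\pi_u\,\frac p{\pi_u}\Big]=\mathbf E\,p\tau. \tag{5}$$

Moreover, $\tau$ is stochastically dominated by a geometric variable with success probability $p/2$. Therefore

$$1-\gamma\le\mathbf E\,p\tau\le1+5\gamma,\qquad \mathbf E\,(p\tau)^2\le8. \tag{6}$$

Define the scaled position of a move and its increment by
$$Y_k(e)=p\,\theta_k(e)-k,\qquad X_k(e)=Y_k(e)-Y_{k-1}(e).$$
If $\tau$ is counted from the time $\theta_{k-1}(e)$, then $X_k(e)=p\tau-1$. By (6),

$$-\gamma\le\mathbf E_{k-1}X_k(e)\le5\gamma,\qquad\mathbf E_{k-1}X_k(e)^2\le8. \tag{7}$$

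Put $h_k(e)=g_k(e)$ for a flip and $h_k(e)=g_k(e)+3$ for a pair. Say that two moves *meet* in a sweep if both are admissible at some step of it. Let $a_k(e,e')$ be the probability that $e$ and $e'$ meet in sweep $k$, conditional on the earlier sweeps. Put
$$a_k(e)=\sum_{e'\ne e}a_k(e,e'),\qquad A_k(e)=\sum_{j\le k}a_j(e).$$

If $e$ meets no other move, it is the only admissible move when it is made. In that case (1) and (2) give $p/\pi_\tau=1+\gamma h_k(e)$. In any case the two sides of this equality differ by at most $6\gamma$. Thus (5) yields

$$\big|\mathbf E_{k-1}\big[X_k(e)-\gamma h_k(e)\big]\big|\le6\gamma\,a_k(e). \tag{8}$$

*Stage 3. Two moves seldom meet.* We use a discrete form of Tanaka's formula for local time. Fix $e\neq e'$ and put $Z_k=Y_k(e)-Y_k(e')$. By (7), the increments of $Z_k$ have conditional mean at most $6\gamma$ in absolute value and second moment at most $32$. Choose $s=\pm1$ with $sZ_{k-1}=|Z_{k-1}|$.

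Suppose that $e$ and $e'$ meet in sweep $k$, and condition on the past up to the first step at which both are admissible. Then $Z_k=p\tau-p\tau'$, where $\tau$ and $\tau'$ are their waiting times from this step. By (6), the conditional mean of $Z_k$ is at most $6\gamma$ in absolute value.

After one of the two moves has been made, the other is still admissible. Its waiting time from the next step equals $|Z_k|/p$. By (6) again, the conditional mean of $|Z_k|$ is at least $1-\gamma$.

So the variable $|Z_k|-sZ_k$, which is always nonnegative, has mean at least $1-7\gamma\ge1/2$ given a meeting. It follows that

$$\tfrac12\,a_k(e,e')\le\mathbf E_{k-1}\big[|Z_k|-sZ_k\big]\le\mathbf E_{k-1}\big[|Z_k|-|Z_{k-1}|\big]+6\gamma .$$

Let $N_k$ and $N'_k$ be the martingales obtained by summing the conditionally centered increments of $|Z_k|$ and of $Z_k$. Each has norm at most $\sqrt{32k}$, and $|Z_k|\le6\gamma k+|N_k'|$. Summation gives
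$$\sum_{j\le k}a_j(e,e')\le2\big(|Z_k|-N_k+6\gamma k\big)\le24\gamma k+2|N_k|+2|N'_k| .$$
Summing over $e'$, we obtain

$$A_k(e)\le24m\gamma k+R_k(e),\qquad\|R_k(e)\|\le23m\sqrt k. \tag{9}$$

*Stage 4. The positions accumulate the changes of $F$.* Put
$$W_k(e)=Y_k(e)-\gamma\sum_{j\le k}h_j(e).$$
The increments of $W_k(e)$ have norm at most $\sqrt8+4\gamma\le3$. By (8), $W_k(e)$ differs by at most $6\gamma A_k(e)$ from a martingale of norm at most $3\sqrt k$. Together with (9), this gives

$$|W_k(e)|\le144m\gamma^2k+R'_k(e),\qquad\|R'_k(e)\|\le(3+138m\gamma)\sqrt k\le4\sqrt k. \tag{10}$$

In particular, (9) and (10) imply

$$6\gamma\,\mathbf EA_K(e)\le145m\gamma^2K,\qquad\mathbf E|W_K(e)|\le146m\gamma^2K. \tag{11}$$

The moves of sweep $k$ are made in increasing order of $Y_k$. We have $h_j\le1$ for flips and $h_j\ge2$ for pairs. Hence sweep $k$ is regular if $|W_k(e)|<\gamma k/2$ for all $e$.

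Since $144m\gamma\le1/4$, an irregular sweep $k$ requires $R'_k(e)\ge\gamma k/4$ for some $e$. By Chebyshev's inequality, this has probability at most
$$\min\Big\{1,\frac{256m}{\gamma^2k}\Big\}\le\frac{16\sqrt m}{\gamma\sqrt k}.$$
The number $K_0$ of irregular sweeps therefore satisfies

$$\mathbf EK_0\le32\sqrt{mK}/\gamma\le32\sqrt m\,\gamma K. \tag{12}$$

*Stage 5. The duality gap.* Consider the concave function $\psi(y)=\big(y-\sqrt{y^2+K}\big)/2$. It satisfies
$$\psi(y)\le\min\{0,y\},\qquad\psi(0)=-\tfrac12\sqrt K,\qquad0<\psi'<1,\qquad|\psi''|\le\frac1{2\sqrt K}.$$
For a flip $i$ put $w_k(i)=\psi'(Y_k(i))$. Omitting the argument $i$, we get from Taylor's formula, (7) and (8)

$$\begin{aligned}\mathbf E\big[\psi(Y_k)-\psi(Y_{k-1})\big]&\ge\mathbf E[w_{k-1}X_k]-2/\sqrt K\\ &\ge\gamma\,\mathbf E[w_{k-1}g_k]-6\gamma\,\mathbf Ea_k-2/\sqrt K\\ &\ge\gamma\,\mathbf E[w_kg_k]-6\gamma\,\mathbf Ea_k-3/\sqrt K .\end{aligned}$$

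The last line uses $|w_k-w_{k-1}|\le|X_k|/(2\sqrt K)$. We sum over $k$ and note that
$$\psi(Y_K)\le\gamma\min\Big\{0,\sum_{k}g_k\Big\}+|W_K| .$$
By (11), for each $i$,

$$\mathbf E\Big[\sum_{k=1}^Kw_k(i)g_k(i)-\min\Big\{0,\sum_{k=1}^Kg_k(i)\Big\}\Big]\le\frac{3.5\sqrt K+291m\gamma^2K}{\gamma}\le300m\gamma K. \tag{13}$$

Let sweep $k$ be regular, with the flips made in the order $i_1,\dots,i_n$. It visits the points $x^j=\{i_1,\dots,i_j\}$, $0\le j\le n$. Put $v_0=1$, $v_{n+1}=0$, and $v_j=w_k(i_j)$ for $1\le j\le n$. Since $\psi'$ decreases, so does the sequence $v_j$. Summation by parts gives

$$\sum_iw_k(i)g_k(i)=\sum_{j=0}^n(v_j-v_{j+1})\frac{F(x^j)-F(0)}M\ge\frac{F^*-F(0)}M .$$

By the definition of $F_{low}$, it follows that

$$(K-K_0)\,G\le\sum_i\Big[\sum_{k\text{ regular}}w_k(i)g_k(i)-\min\Big\{0,\sum_{k\text{ regular}}g_k(i)\Big\}\Big].$$

Including one irregular sweep in both inner sums changes the right-hand side by at most $2n$. Also $K_0G\le nK_0$. Hence (12) and (13) give
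$$\mathbf EG\le300nm\gamma+3n\cdot32\sqrt m\,\gamma\le356\,nm\gamma .$$

*Stage 6. Return to the real algorithm.* If $\theta_K(e)>l$, then $Y_K(e)>K$. By (7), $Y_K(e)$ is at most $5\gamma K$ plus a martingale of variance at most $8K$. So this event has probability at most $32/K$, and (4) fails with probability at most $32m\gamma^4$. Since $0\le G\le n$ in both processes, the real algorithm satisfies
$$\mathbf EG\le356\,nm\gamma+32\,nm\gamma^4\le400\,nm\gamma.\qquad\square$$

**Corollary 2.** *Let $n$ be even and let $F$ be an integer submodular function of range at most $M$, where $M\ge1$. Put*
$$\gamma=\frac1{1600\,nmM},\qquad p=\gamma^2,\qquad K=\lceil\gamma^{-4}\rceil,\qquad l=\lceil2K/p\rceil ,$$
*and run PTS with the control (2) from $0$ for $Kl=O((nmM)^{10})$ steps. Then*

1. *with probability at least $3/4$ we have $F^*-F_{low}<1$, which certifies that $F^*=F_{opt}$;*
2. *the number of non-idle steps and the expected number of evaluations of $F$ are $O(n^{14}M^4)$.*

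**Proof.** Theorem 1 gives $\mathbf E(F^*-F_{low})\le1/4$, and Markov's inequality gives the first statement. There are at most $mK$ non-idle steps. The expected size of a sample, given that it is nonempty, is at most $1+mp_t\le2$. This gives the second statement. $\square$

The first statement provides a stopping condition: we may repeat the run until the certificate appears. The proof of Theorem 1 uses submodularity only in (3). In particular, (10) holds for every objective function and describes what a long tabu list remembers under the control (2).

## 4. Variants of the Algorithm

We now allow arbitrary controls. It turns out that a list just longer than the neighborhood gives complete power over the search.

**Theorem 3.** *Let $n$ be even and $l>m$. For each $z\in B^n$ there is a control with thresholds in $\{0,\frac12,1\}$, depending only on $z$, the tabu list and the trajectory, with the following property. For every $F$, and from any current point and tabu list, PTS visits $z$ within $O(nm^2l)$ expected steps.*

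**Proof.** Put $L=l+1\ge m+2$. A move made at step $t$ is *released*, that is, becomes admissible, at step $t+L$. Call step $t$ *clean* if every move was made during the steps $t-L,\dots,t-1$. At a clean step, only a move released at that very step can be admissible.

The *slot* of a move is the residue modulo $L$ of the step at which it was last made. At a clean step the slots are distinct and define a cyclic order of the moves. If the threshold is 1 from a clean step on, then all steps are clean and the moves are repeated in this order. Since the sum of all moves is zero, the trajectory then has period $L$.

We use the threshold 1 unless stated otherwise. Within $m$ steps we reach a step with $U_t=\emptyset$, because $m$ consecutive non-idle steps would forbid every move. This step is clean. Fix a pair $e^*$, and let $y$ be the point reached by the move $e^*$ on the current periodic trajectory. It suffices to achieve $y=z$. We use two operations, each leading from a clean step to a clean step.

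*Shift.* Suppose that the slot of $e$ is followed by $j$ vacant slots. Starting at the next release of $e$, use the threshold 0 for $j$ steps. The move $e$ is made at the following step, and its slot advances by $j$. The cyclic order and the point $y$ do not change. The operation takes at most $2L$ steps.

*Attempt to overtake.* Let $e'$ be a flip and let $e$ be its predecessor in the cyclic order. Shift $e$ to the slot just before $e'$, then shift the predecessor of $e$ to the slot just before $e$, and so on. After at most $m-1$ shifts, the moves occupy consecutive slots ending with $e,e'$. At least two vacant slots follow.

Starting at the next release of $e$, use the thresholds $0,\frac12,1,1$. Only $e$ and $e'$ can be admissible during these four steps, both are made, and the next step is clean. With probability $1/4$ the sample at the second step is $\{e'\}$. So with probability at least $1/4$ the moves $e$ and $e'$ change places, and otherwise the cyclic order stays the same.

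An interchange alters only the point visited between the two moves. Hence it replaces $y$ by $y\oplus e'$ if $e=e^*$, and it leaves $y$ unchanged otherwise.

For each $i$ with $y_i\ne z_i$, we repeat attempts with $e'=\{i\}$ until this flip has overtaken $e^*$. This requires at most $m-1$ successes, and hence at most $4m$ attempts in expectation. Each attempt takes $O(mL)$ steps, and there are at most $n$ such coordinates. $\square$

**Corollary 4.** *Let $n$ be even and $l>m$. Let $\mathcal A$ be any algorithm which has access to $F$ only through at most $Q$ evaluations. There is a control, using only the visited points and their values, under which PTS visits all points evaluated by $\mathcal A$ within $O(Qnm^2l)$ expected steps, from any initial point.*

**Proof.** The control simulates $\mathcal A$. Whenever $\mathcal A$ asks for $F(z)$, it leads the search to $z$ by Theorem 3. $\square$

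Conversely, $T$ steps of PTS use at most $mT+1$ evaluations. So for $l=m+1$ the best control is as good as the best black-box algorithm, up to a polynomial factor, on every class of objective functions. For example, submodular functions can be minimized with a number of evaluations polynomial in $n$ alone [11], and PTS inherits such a bound. Unlike the rule (2), this control has to run another optimization algorithm.

The next example shows that this power is lost when the list is only slightly shorter than the neighborhood. Consider the trap function

$$F(x)=x_1+\dots+x_n-(n+1)\,x_1x_2\cdots x_n. \tag{14}$$

It is submodular, its range is $n$, and its only minimum point is $(1,\dots,1)$.

**Theorem 5.** *Let $l\le m-q$, where $q\geq1$, and let $x_0=0$. Under any control, even one designed for the function (14), PTS finds the minimum of (14) within $T$ steps with probability at most $(T+1)\,2^{\,7-\sqrt q/10}$.*

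**Proof.** Put $D=\lfloor\sqrt q/10\rfloor\le n$. We may assume $D\ge7$, since otherwise the bound exceeds 1. At every step at least $q\ge100D^2$ moves are admissible.

Let $S$ be the set of zero coordinates of the current point. Let $H$ be the set of coordinates outside $S$ which belong to at least $65D$ admissible moves. Put
$$\Lambda=2|S|+\min\{|H|,D\}.$$
The release of a move cannot decrease $\Lambda$. We claim that $2^{-\Lambda}$ does not increase in conditional expectation at any step with $3\le|S|\le D$.

Call an admissible move *outer* if it is disjoint from $S$, *inner* if it lies in $S$, and *mixed* otherwise. Outer moves decrease $F$, mixed moves preserve it, and inner moves increase it.

If exactly $a$ admissible moves are at least as good as $e$, then $e$ is made with probability at least $p_t(1-p_t)^{a-1}$. Any strictly worse move is made with probability at most $p_t(1-p_t)^a$. Thus a strictly better move is at least as likely as a worse one.

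We write a mixed move as $\{i,j\}$ with $i\in S$ and $j\notin S$, and distinguish three groups of moves.

* *Rising moves* are all outer moves and, if $|H|<D$, also the mixed moves for which $j\notin H$ and $i$ belongs to more than $65D$ admissible moves. An outer move $e$ adds $|e|$ elements to $S$ and removes at most $|e|$ from $H$. A rising mixed move adds $i$ to $H$ and removes nothing from $H$. So every rising move increases $\Lambda$ by at least 1.
* Mixed moves with $j\in H$ decrease $\Lambda$ by at most 1. There are at most $D|H|$ of them.
* Inner moves decrease $\Lambda$ by at most 4. There are at most $D^2$ of them.

The remaining moves and the idle step do not decrease $\Lambda$.

Each element of $H$ belongs to at least $64D$ outer moves, so there are at least $32D|H|$ outer moves. Moreover, there are at least $32D^2$ rising moves. For $|H|\ge D$ this follows from the previous count. For $|H|<D$, at most $D^2+D^2+65D^2$ admissible moves are not rising.

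Let $P$ be the probability of making a rising move. We compare the second group with the outer moves, and the third group with all rising moves. The counts show that each of these two groups has probability at most $P/32$. Hence the expected factor by which $2^{-\Lambda}$ changes is at most
$$1-\frac P2+\frac P{32}+\frac{15P}{32}=1,$$
as claimed.

If $|S|>D$, then $2^{-\Lambda}\le2^{2-2D}$ after the step. The same bound holds initially. Stop the process when $|S|\le2$ for the first time. After $T$ steps the stopped process satisfies
$$\mathbf E\,2^{-\Lambda}\le(T+1)\,2^{2-2D}.$$
At the stopping time $2^{-\Lambda}\ge2^{-4-D}$. So the probability of stopping within $T$ steps is at most $(T+1)2^{6-D}$, and the theorem follows. $\square$

The time is therefore superpolynomial if $(m-l)/\log^2n\to\infty$, and exponential in $n$ if $l\le cm$ for a constant $c<1$. The same proof applies with $q=m$ to Simulated Annealing on this neighborhood, started at $0$, under any rule for the temperature. Indeed, all moves are then available, and a better move is again at least as likely as a worse one.

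Finally, we show that a long list is not enough by itself. Call a control *ordinal* if, besides the trajectory and its own random choices, it knows only the results of comparisons between values of $F$ within the closed neighborhoods of the visited points. Constant thresholds and predetermined schedules are ordinal. The control (2) is not.

**Theorem 6.** *For $n=6r$ there is a family of $2^r$ integer submodular functions of range $O(n^4)$ with the following properties.*

1. *Fix $l$, $x_0$ and an ordinal control, and choose $F$ uniformly from the family. Then PTS finds the minimum within $T$ steps with probability at most $(T+1)2^{-n/6}$.*
2. *For one function of the family, for every $l\ge0$ and every constant threshold, PTS started at $0$ finds the minimum within $T=\lfloor2^{n/30}\rfloor$ steps with probability at most $9m/T$.*

**Proof.** We choose positive integers $b_1,\dots,b_r$ such that $\sum_j\alpha_jb_j\neq0$ for every nonzero integer vector $\alpha$ with $|\alpha_j|\le5$ and at most four nonzero entries. When they are chosen one at a time, at most $10(10r+1)^3$ values are excluded for the next number. So we can take $b_j=O(r^3)$.

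Divide the variables into $r$ blocks of six, and let $s_j(x)$ be the number of ones in block $j$. For $\varepsilon\in\{-1,1\}^r$ put

$$F_\varepsilon(x)=\sum_{j=1}^r\Big(5b_j\,s_j(x)-(30b_j-\varepsilon_j)\prod_{i\in\text{block }j}x_i\Big). \tag{15}$$

This function is submodular and has range $O(n^4)$. At its only minimum point, block $j$ is full if $\varepsilon_j=-1$ and empty if $\varepsilon_j=1$. Thus the $2^r$ functions have distinct minimum points.

Put $\chi(s)=s$ for $0\le s\le5$ and $\chi(6)=0$. Two points $x,y$ of one closed neighborhood differ in at most four coordinates. Therefore
$$F_\varepsilon(x)-F_\varepsilon(y)=5\sum_j\alpha_jb_j+\eta,\qquad\alpha_j=\chi(s_j(x))-\chi(s_j(y)),\qquad|\eta|\le4 ,$$
where $\eta$ collects the terms containing $\varepsilon$.

If $\alpha\ne0$, the first term has absolute value at least 5 and determines the sign. If $\alpha=0$, then $s_j(x)=s_j(y)$ for all $j$, because these numbers differ by at most 4. In this case $\eta=0$.

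So no comparison within a neighborhood depends on $\varepsilon$, and neither does the distribution of the trajectory. A trajectory of $T$ steps contains at most $T+1$ of the minimum points. This proves the first statement.

During the first $T$ steps all lengths $l\ge T$ are equivalent. Consider the lengths $0,\dots,T$ and the constant thresholds which are multiples of $1/(mT^2)$. They form at most $4mT^3$ combinations. By the first statement and $T^5\le2^r$, there is an $\varepsilon$ for which the success probabilities of all these combinations sum to at most
$$4mT^3\cdot2T\cdot T^{-5}=8m/T.$$
An arbitrary constant threshold is within $1/(mT^2)$ of one of these multiples. The two runs involve at most $mT$ sampling decisions, so they can be coupled to coincide with probability at least $1-1/T$. This proves the second statement. $\square$

## 5. Multi Stage Uncapacitated Facility Location Problem

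All the functions above have a place in the location model for which PTS was designed [12]. There are $n$ sites, and opening a facility at site $i$ costs $f_i\ge0$. A client can be supplied through a facility path only if every facility on the path is open.

The general problem is strongly NP-hard, and Theorem 1 does not cover it. We consider the case in which each client $j$ has one admissible path $P_j$, with supply cost $c_j$, and can otherwise use an outside supplier at cost $c_j^0\ge c_j$. The paths of different clients may overlap arbitrarily. This is the selection problem of Rhys [16]. Put $x_i=1$ if the facility at site $i$ is open. The total cost is

$$F(x)=\sum_if_ix_i+\sum_j\Big(c_j^0-(c_j^0-c_j)\prod_{i\in P_j}x_i\Big). \tag{16}$$

**Corollary 7.** *Consider the instances (16) with even $n$ and integer costs, and start the search with all facilities closed.*

1. *PTS with the control (2) and the parameters of Corollary 2 solves every instance with probability at least $3/4$, in a number of steps polynomial in $n$ and the sum of the costs.*
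2. *Each of the following methods needs superpolynomial time on some instances whose sum of costs is polynomial in $n$: PTS with any constant threshold and any $l$; PTS with any control, if $(m-l)/\log^2n\to\infty$; Simulated Annealing on the same neighborhood with any rule for the temperature.*

**Proof.** A product of boolean variables taken with a nonpositive coefficient is submodular, and so is a linear function. Hence (16) is submodular, and Corollary 2 applies with $M=1+\sum_if_i+\sum_j(c^0_j-c_j)$.

Up to an additive constant, (14) is an instance with one client and an $n$-stage path. Similarly, (15) is an instance with $r$ clients and six-stage paths. The second statement now follows from Theorems 5 and 6 and the remark after Theorem 5. $\square$

## 6. Further Research Directions

The exponents in Corollary 2 are large, and we have not tried to optimize them. Much of the loss comes from meetings of moves, which we treat as errors of the worst sign. Computational experiments could show whether the control (2) already works with moderate values of $\gamma$ and $l$. We do not know whether a rule of comparable simplicity can work from every initial point, or with a running time polynomial in $\log M$.

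Theorems 3 and 5 leave open the lengths $l\le m$ for which $m-l=O(\log^2n)$. Another question concerns clients with several admissible paths. The objective function need not be submodular in this case, but the positions in the tabu list still accumulate its changes according to (10). It would be useful to know for which NP-hard location problems a simple control turns this memory into an approximation guarantee.

## References

1. E. K. Burke, Y. Bykov. The late acceptance hill-climbing heuristic. *European J. Oper. Res.* 258 (2017), 70–78.
2. D. Chakrabarty, Y. T. Lee, A. Sidford, S. C. Wong. Subquadratic submodular function minimization. *Proc. STOC*, 2017; arXiv:1610.09800.
3. C. Chekuri, K. Quanrud, M. R. Torres. Densest subgraph: supermodularity, iterative peeling, and flow. *Proc. SODA*, 2022.
4. K. Deb, D. E. Goldberg. Analyzing deception in trap functions. *Foundations of Genetic Algorithms 2*, 1993, 93–108.
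5. J. Edmonds. Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970, 69–87.
6. U. Faigle, W. Kern. Some convergence results for probabilistic tabu search. *ORSA J. Comput.* 4 (1992), 32–37.
7. F. Glover. Tabu search, Part I. *ORSA J. Comput.* 1 (1989), 190–206.
8. F. Glover, S. Hanafi. Tabu search and finite convergence. *Discrete Appl. Math.* 119 (2002), 3–36.
9. B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.* 14 (1982), 502–525.
10. E. Harb, Y. Yassin, C. Chekuri. Corporate needs you to find the difference: revisiting submodular and supermodular ratio optimization problems. arXiv:2505.17443, 2025.
11. S. Iwata, L. Fleischer, S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *J. ACM* 48 (2001), 761–777.
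12. Yu. A. Kochetov, E. N. Goncharov. Probabilistic tabu search algorithm for the multi-stage uncapacitated facility location problem. *Operations Research Proceedings 2000*, Springer, 2001.
13. L. Lovász. Submodular functions and convexity. *Mathematical Programming: The State of the Art*, Springer, 1983, 235–257.
14. Yu. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.* 120 (2009), 221–259.
15. F. Neumann, J. Reichel, M. Skutella. Computing minimum cuts by randomized search heuristics. *Algorithmica* 59 (2011), 323–342.
16. J. M. W. Rhys. A selection problem of shared fixed costs and network flows. *Management Sci.* 17 (1970), 200–207.
17. J.-P. Watson, L. D. Whitley, A. E. Howe. Linking search space structure, run-time dynamics, and problem difficulty: a step toward demystifying tabu search. *J. Artificial Intelligence Res.* 24 (2005), 221–261.
18. I. Wegener. Simulated annealing beats Metropolis in combinatorial optimization. *Proc. ICALP*, 2005, 589–601.
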